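# A Sharp Kiefer–Wolfowitz Theorem for Regularized Optimal Design

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the regularized G-optimal design used in batched linear bandits. Without regularization, the Kiefer–Wolfowitz theorem identifies the G-optimal design, which minimizes the largest prediction variance, with the D-optimal design, which maximizes the determinant. This equivalence fails under a ridge penalty, and we determine exactly how much of it survives. The largest variance of the regularized D-optimal design is at most $4/3$ times the optimum, for every arm set, budget and penalty, and we find the exact ratio in each dimension $d$. Measured in samples, the loss is the same in both directions: each design matches the other, on the other's objective, once its budget is multiplied by $(1+\sqrt d)/2$, and no smaller factor suffices. Finally, no criterion chosen independently of the arm set improves the constant $4/3$ or the leading term $\sqrt d/2$.

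## 1 Introduction

Optimal design supplies the exploration step of elimination algorithms for linear bandits (Lattimore & Szepesvári, 2020; Esfandiari et al., 2021). In each batch, the agent spreads its pulls over the surviving arms so that the largest prediction variance is small. By the theorem of Kiefer & Wolfowitz (1960), it may maximize a log-determinant instead, with no loss. That objective is smooth, and its formula does not involve the arm set.

Surviving arms need not span the feature space, which makes regularization attractive. The BLAE algorithm of Yu & Oh (2025) solves a *regularized* G-optimal design problem in every batch. Its analysis bounds the value of this problem by evaluating the regularized D-optimal design. Camilleri et al. (2021) use the same comparison for kernel bandits.

This comparison is one-sided. It does not say whether the G-optimal design is ever better, by how much, or what it gives up in information. It also leaves open whether the log-determinant is still the right surrogate. We therefore ask:

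> *What remains of the Kiefer–Wolfowitz equivalence after regularization, and can another criterion restore it?*

**Our Contributions.** We answer the first part with exact constants, and the second part in the negative.

- **Sharp Variance Guarantee.** The G-efficiency of the regularized D-optimal design is at least $\frac34+\frac{d_n}{4d}$, where $d_n$ is its effective dimension (Theorem 1). We compute the worst-case efficiency in every dimension, and it tends to $3/4$. We also find the sharp dimension-free constant for every exploration rate of BLAE.
- **Two-Sided Equivalence in Sample Size.** Each design matches the other when given $(1+\sqrt d)/2$ times the budget. This factor is exact in both directions and in every dimension (Theorem 2).
- **Optimality Among All Criteria.** Every upper semicontinuous criterion of the moment matrix loses a factor $4/3-o(1)$ on some arm set (Theorem 3). No concavity or symmetry is assumed.
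- **New Matrix Inequalities.** The proofs rest on a sum-of-squares identity for traces (Lemma 2) and a sharp determinant inequality (Lemma 3).

**Table 1.** Worst-case loss from exchanging the two designs.

| Paper | Variance ratio, D to G | Budget factor for D to match G | Budget factor for G to match D |
|---|---|---|---|
| Kiefer & Wolfowitz (1960), no penalty | $1$ | $1$ | $1$ |
| Camilleri et al. (2021); Yu & Oh (2025) | at least $1$ | – | – |
| **This work** | exact for each $d$, with supremum $4/3$ | exactly $(1+\sqrt d)/2$ | exactly $(1+\sqrt d)/2$ |

## 2 Related Work

Regularized design coincides with Bayesian design under a Gaussian prior, a subject surveyed by Chaloner & Verdinelli (1995). Dereziński et al. (2020) approximate several Bayesian criteria with guarantees in terms of an effective dimension. Those guarantees compare a design with the optimum of the same criterion, whereas we compare the optima of different criteria.

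In the bandit literature, Camilleri et al. (2021) bound the regularized G-optimal value through the effective dimension of the D-optimal design. Yu & Oh (2025, Lemmas 3 and 14) follow this route to the bound $d/(d\lambda+n)$ for arms in the unit ball, with budget $n$ and penalty $\lambda$. More recently, Ma & Scarlett (2026) prove a regret lower bound in terms of the same effective dimension. They too normalize by the D-optimal design and average over it. Janz et al. (2026) find the growth rates of the effective dimension and information gain for broad kernel classes. These works concern rates, and leave the relative efficiency of the two designs undetermined.

The closest statement to ours is Theorem 1 of Li & Del Castillo (2019). It asserts that D- and G-optimality remain *exactly* equivalent for a class of penalties that includes the ridge. Its characterization of D-optimality is correct and appears below as Lemma 1(b). The step to G-optimality, however, treats a lower bound that depends on the design as if it were common to all designs. Section 7 gives a three-arm counterexample in the ridge case.

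We borrow several ideas. Combining a first-order condition with a completed square follows the analysis of selfish routing, where $4/3$ also appears (Roughgarden & Tardos, 2002; Correa et al., 2008). Our hard instances use the rank-one decomposition of Sturm & Zhang (2003). Shrinking a feasible set around its chosen point, as in Theorem 3, is in the spirit of Nash (1950). The scalar inequality (7) is classical.

## 3 Preliminaries

### 3.1 Notations

We write $\|x\|_H^2=x^\top Hx$ and $u_+=\max\{u,0\}$. The symbol $\preceq$ is the semidefinite order, and $e_1,\dots,e_d$ is the standard basis. Unmarked norms are Euclidean for vectors and spectral for matrices.

### 3.2 Problem Setting: Regularized Optimal Design

An *instance* consists of an arm set $\mathcal A\subset\mathbb R^d$, a penalty $\lambda$, and a real budget $n>0$. A *design* is a probability distribution $\pi$ on $\mathcal A$. Define
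$$
M(\pi)=\sum_{x\in\mathcal A}\pi_x\,xx^\top,\qquad H_n(\pi)=\lambda I+nM(\pi).
$$
The largest variance, information gain and effective dimension of $\pi$ are
$$
g_n(\pi)=\max_{x\in\mathcal A}\|x\|^2_{H_n(\pi)^{-1}},\qquad
\gamma_n(\pi)=\log\det\frac{H_n(\pi)}{\lambda},\qquad
d_n(\pi)=\operatorname{tr}\big(nM(\pi)H_n(\pi)^{-1}\big).
$$

A design is *G-optimal* at budget $n$ if it attains $G(n)=\min_\pi g_n(\pi)$. It is *D-optimal* if it attains $\Gamma(n)=\max_\pi\gamma_n(\pi)$. By strict concavity of $\log\det$, all D-optimal designs have the same moment matrix. We write $D(n)$ for their common largest variance and $d_n$ for their common effective dimension.

## 4 Algorithm: The Design Step of BLAE

Batch $\ell$ of BLAE has nominal size $n=T^{1-2^{-\ell}}$, where $T$ is the horizon, and an exploration rate $c\in(0,1]$. It has three steps.

1. Compute a design $\pi$ on the surviving arms that is G-optimal at budget $cn$.
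2. Allocate $cn$ pulls according to $\pi$ and the rest to the current leader, rounding up.
3. Fit ridge regression to the batch, and remove the arms whose estimated gap exceeds a threshold.

The regularized Gram matrix $\widehat H$ of a completed batch satisfies $\widehat H\succeq H_{cn}(\pi)$. The threshold is proportional to $\max_{x,y}\|x-y\|_{\widehat H^{-1}}$, so we also define
$$
w_n(\pi)=\max_{x,y\in\mathcal A}\|x-y\|^2_{H_n(\pi)^{-1}}.
$$

If Step 1 uses the D-optimal design, the variance guarantee of the batch becomes $D(cn)$. We compare it with $G(n)$, the best guarantee available from the whole batch. Allowing $c>1$ also lets us measure how many extra pulls compensate for the change.

## 5 Efficiency Analysis

### 5.1 Assumptions

**Assumption 1.** The set $\mathcal A$ is finite and contains a nonzero vector, and $\lambda>0$.

No bound on the arms is needed. The arms of each hard instance below have norm $O(\sqrt{\lambda/n})$, so they lie in the unit ball once $n/\lambda$ is large. A linear change of variables extends all results to any positive definite penalty matrix. Finite arm sets in a Hilbert space are covered by passing to their span.

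### 5.2 Worst-Case Efficiency of the Two Designs

Define
$$
\kappa(c)=\begin{cases}1/c,&0<c\le 1/2,\\[2pt] 4c/(4c-1),&c\ge 1/2,\end{cases}
\qquad\qquad
\tau_d=\frac{1+\sqrt d}{2}.
$$

**Theorem 1 (Equivalence in variance).**

(a) *On every instance,*
$$
\Big(\frac34+\frac{d_n}{4d}\Big)D(n)\ \le\ G(n)\ \le\ D(n)=\frac{d_n}{n}.
$$

(b) *For $d\ge2$, the infimum of $G(n)/D(n)$ over instances in $\mathbb R^d$ equals*
$$
\eta_d=\min_{1\le s<d}\left\{\frac1{s^2}+\frac{(s-1)(d-1)}{s(d-s)}\right\}\in\Big(\frac34,1\Big).
$$
*It is approached with $d+1$ arms. For $d\ge3$ we have $\eta_d\le\frac34+\frac1{2(d-2)}$.*

(c) *On every instance and for every $c>0$, we have $D(cn)\le\kappa(c)\,G(n)$. No smaller constant is valid in all dimensions.*

**Discussion of Theorem 1.** The quantity $1-d_n/d$ is the average share of the precision that comes from the penalty. Part (a) says that the efficiency loss is at most one quarter of this share. For spanning arms the share vanishes as $\lambda\to0$, which recovers the classical value $d/n$. Part (a) also shows that the upper bound $d_n/n$ of earlier work is within a factor $4/3$ of the truth on every arm set.

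Part (c) applies directly to BLAE. Even the G-optimal design cannot guarantee a factor below $1/c$ at budget $cn$, because $G(n)=d/(d\lambda+n)$ for orthonormal arms. Hence, when at most half of the batch is explored, the two designs have the same worst-case guarantee relative to $G(n)$.

**Theorem 2 (Equivalence in sample size).** *Let $d\ge2$ and $c>0$. Each of the following statements holds on all instances in $\mathbb R^d$ if and only if $c\ge\tau_d$.*

(a) *Every D-optimal design $\pi$ at budget $cn$ satisfies $g_{cn}(\pi)\le G(n)$.*

(b) *Every G-optimal design $\pi$ at budget $cn$ satisfies $\gamma_{cn}(\pi)\ge\Gamma(n)$.*

(c) *Every G-optimal design $\pi$ at budget $n$ satisfies $c\,\gamma_n(\pi)\ge\Gamma(n)$.*

*Moreover, (a) holds on a given instance whenever $c\ge\frac34+\frac{d}{4d_{cn}}$.*

**Discussion of Theorem 2.** Without a penalty, variance is inversely proportional to the budget, so variance ratios and budget ratios agree. With a penalty, part of the variance may barely respond to additional pulls. A gap of at most $4/3$ can then take a budget factor of order $\sqrt d$ to close. The extremal instances are dominated by the penalty, and the last assertion shows that the factor in (a) returns to $1$ as the data take over.

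At equal budgets the two designs behave differently. The D-optimal design always retains $3/4$ of the best G-efficiency. By part (c), the G-optimal design may collect only a fraction $2/(1+\sqrt d)$ of the available information.

The method also covers inexact solutions and the elimination threshold.

**Corollary 1.**

(a) *Every design $\pi$ satisfies $G(n)\ge d_n(\pi)/n-g_n(\pi)/4$. In particular, if $ng_n(\pi)\le(1+\varepsilon)d_n(\pi)$, then $G(n)\ge(\frac34-\varepsilon)g_n(\pi)$.*

(b) *If $\pi$ is D-optimal or G-optimal at budget $n$, then $w_n(\pi)\le\frac83\min_\nu w_n(\nu)+\frac{16}{3n}$.*

### 5.3 Proof Sketch of Theorems 1 and 2

We state the four main lemmas here and give all proofs in the Appendix. The first is a change of coordinates, together with the standard optimality condition.

**Lemma 1 (Normal form).** *Take a reference design $\pi$ with budget $m$ and a competitor $\nu$ with budget $n$. Put $W=H_m(\pi)$, $\tilde x=\sqrt m\,W^{-1/2}x$, and*
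$$
P=\lambda W^{-1},\qquad A=\sum_x\pi_x\tilde x\tilde x^\top,\qquad B=\frac nm\sum_x\nu_x\tilde x\tilde x^\top,\qquad U=P+B.
$$

(a) *We have $P+A=I$, $\operatorname{tr}A=d_m(\pi)$, and*
$$
\operatorname{tr}B\le n\,g_m(\pi),\qquad m\,g_n(\nu)\ge\operatorname{tr}(AU^{-1}),\qquad \gamma_n(\nu)-\gamma_m(\pi)=\log\det U .
$$

(b) *The design $\pi$ is D-optimal at budget $m$ if and only if $m\,g_m(\pi)=d_m(\pi)$. In that case $\operatorname{tr}B\le\frac nm\operatorname{tr}A$.*

The classical proof bounds $g_n(\nu)$ from below by averaging the variances over $\nu$ itself. This gives $d_n(\nu)/n$, which can be very small under a penalty. Lemma 1 averages over the reference design instead, and the next lemma bounds that average.

**Lemma 2 (Trace inequality).** *Let $P,A,B\succeq0$ with $P+A=I$ and $U=P+B\succ0$. For every real $t$,*
$$
\operatorname{tr}(AU^{-1})\ge 2td-\big(t+\tfrac12\big)^2(d-\operatorname{tr}A)-t^2\operatorname{tr}B. \tag{1}
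$$
*In particular, $t=1/2$ gives*
$$
\operatorname{tr}(AU^{-1})\ge\operatorname{tr}A-\tfrac14\operatorname{tr}B. \tag{2}
$$

For a D-optimal reference and equal budgets, (2) already yields the constant $3/4$. The reverse direction requires showing that a competitor with small variance cannot have a small determinant.

**Lemma 3 (Determinant inequality).** *In the setting of Lemma 2, let $d\ge2$ and suppose that $\operatorname{tr}(AU^{-1})\le\operatorname{tr}A$. Then*
$$
\log\det U\ge-\big(1-1/\tau_d\big)\operatorname{tr}A .
$$

Replacing a maximum by an average might appear wasteful. The last lemma builds arm sets on which all the averaged variances are equal.

**Lemma 4 (Realization).** *Let $0\preceq A\prec I$ with $A\ne0$, let $B\succeq0$ with $\operatorname{tr}B=\operatorname{tr}A/c$, and put $U=I-A+B$. For any $\lambda$ and $n$, there is a set of at most $d+\operatorname{rank}B$ arms with*
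$$
\frac{G(n)}{D(cn)}\le\max\left\{\frac{\operatorname{tr}(AU^{-1})}{\operatorname{tr}A},\ \frac{\operatorname{tr}(BU^{-1})}{\operatorname{tr}B}\right\}.
$$

## 6 Why Can No Other Criterion Restore the Equivalence?

One might hope to remove the loss by retuning the penalty inside the determinant, or by using another function of the eigenvalues. We rule out a much larger class of repairs.

A *criterion* is an upper semicontinuous function $\Phi$ from the positive semidefinite $d\times d$ matrices to $[-\infty,\infty)$. It may depend on $d,\lambda,n$ and $c$, but not on the arm set. A design is *$\Phi$-optimal* if it maximizes $\Phi(M(\pi))$. This includes A-, D- and E-optimality with any penalty.

**Theorem 3 (Lower bounds for every criterion).** *Fix $d\ge2$, positive $\lambda,n,c$, and a criterion $\Phi$.*

(a) *For each integer $1\le k<d$, there are a set of at most $2d$ arms and a $\Phi$-optimal design $\pi$ with*
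$$
\frac{g_{cn}(\pi)}{G(n)}\ge\frac{k}{k+1}\left(\frac1{\kappa(c)}+\frac{2ck}{d-k}\right)^{-1}.
$$
*For fixed $c$ and $k=\lfloor\sqrt d\rfloor$, the right side is $\kappa(c)-O(d^{-1/2})$.*

(b) *If $\frac12\le c<\frac{1+\sqrt{4d-3}}4$, there are a set of at most $d+2$ arms and a $\Phi$-optimal design $\pi$ with $g_{cn}(\pi)>G(n)$.*

The log-determinant thus has the best dimension-free constant at every exploration rate. Its budget factor $\tau_d$ exceeds the threshold in (b) by less than $1/2$. When $\Phi$ has several maximizing matrices, the theorem exhibits one bad maximizer. When $\Phi$ is strictly concave, the conclusion holds for all $\Phi$-optimal designs.

The obstruction is that deleting unused arms cannot dislodge a maximizer of $\Phi$. We first offer an ellipsoid of arms with a few long axes and many short ones. If the criterion favors the long axes, we retain one neglected short axis, whose variance a competitor can remove cheaply. If it spends much on the short axes, a competitor gains by moving that budget to the long ones. The following lemma formalizes the deletion.

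**Lemma 5 (Restriction).** *For every criterion $\Phi$ and every $Q\succ0$, there is $N\succeq0$ with $\operatorname{tr}N\le1$ and the following property. Let $\nu$ be any distribution on a finite set $Z$ of unit vectors, and put $U=Q+\sum_z\nu_zzz^\top$. Then some set of at most $d+|Z|$ arms has a $\Phi$-optimal design $\pi$ with*
$$
n\,g_{cn}(\pi)\ge\max_{z\in Z}\|z\|^2_{(Q+cN)^{-1}},\qquad
n\,G(n)\le\max\Big\{\operatorname{tr}(NU^{-1}),\ \max_{z\in Z}\|z\|^2_{U^{-1}}\Big\}.
$$

## 7 Numerical Example

The failure of exact equivalence can be checked by hand. Let $d=2$, $\lambda=1$ and $n=16$, with arms
$$
x_\pm=\Big(\frac34,\pm\frac18\Big),\qquad y=\Big(\frac{\sqrt{11}}4,0\Big).
$$

| Pulls of $(x_+,x_-,y)$ | $H_n$ | $\det H_n$ | $n\times$ variance at $x_\pm$ | $n\times$ variance at $y$ |
|---|---|---|---|---|
| $(8,8,0)$ | $\operatorname{diag}(10,5/4)$ | $25/2$ | $11/10$ | $11/10$ |
| $(0,0,16)$ | $\operatorname{diag}(12,1)$ | $12$ | $1$ | $11/12$ |

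The first design equalizes all three variances, so it is D-optimal by Lemma 1(b). The second has a smaller largest variance. Hence $D(n)/G(n)\ge1.1$, and no design is optimal for both objectives. This is close to the planar worst case $1/\eta_2\approx1.108$.

## 8 Conclusion

Under a ridge penalty, the Kiefer–Wolfowitz equivalence holds up to a factor $4/3$ in variance and a factor $(1+\sqrt d)/2$ in sample size. Both factors are sharp, and no criterion independent of the arm set improves them to leading order. The results concern fractional designs. They quantify what the design step of BLAE gains over the log-determinant, and they leave the order of its worst-case regret unchanged.

# Appendix

## A Proof of Lemma 1

(a) The definitions give $P+A=I$, $\operatorname{tr}A=d_m(\pi)$, and $U=W^{-1/2}H_n(\nu)W^{-1/2}$. The last identity gives the formula for $\log\det U$. Since $\|\tilde x\|^2\le m\,g_m(\pi)$ for every arm, we have $\operatorname{tr}B\le n\,g_m(\pi)$. Finally,
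$$
\|\tilde x\|^2_{U^{-1}}=m\|x\|^2_{H_n(\nu)^{-1}}\le m\,g_n(\nu),
$$
and averaging over $x\sim\pi$ gives $\operatorname{tr}(AU^{-1})\le m\,g_n(\nu)$.

(b) The function $\gamma_m$ is concave on the simplex. Its derivative at $\pi$ towards the point mass at $x$ is $m\|x\|^2_{W^{-1}}-d_m(\pi)$. Thus $\pi$ is a maximizer exactly when $m\,g_m(\pi)\le d_m(\pi)$. The reverse inequality always holds, because $d_m(\pi)$ is the $\pi$-average of $m\|x\|^2_{W^{-1}}$. The bound on $\operatorname{tr}B$ now follows from (a). ∎

## B Proof of Lemma 2

The trace of a product of two positive semidefinite matrices is nonnegative. Using $P+B=U$ and $I-P=A$, we obtain
$$
\begin{aligned}
0&\le\operatorname{tr}\Big(P\big(U^{-1}-(t+\tfrac12)I\big)^2\Big)+\operatorname{tr}\Big(B\big(U^{-1}-tI\big)^2\Big)\\
&=\operatorname{tr}U^{-1}-\operatorname{tr}(PU^{-1})-2t\operatorname{tr}\big((P+B)U^{-1}\big)+(t+\tfrac12)^2\operatorname{tr}P+t^2\operatorname{tr}B\\
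&=\operatorname{tr}(AU^{-1})-2td+(t+\tfrac12)^2(d-\operatorname{tr}A)+t^2\operatorname{tr}B .
\end{aligned}
$$
This is (1). ∎

## C Proof of Lemma 3

Work in an orthonormal eigenbasis of $U$, with eigenvalues $u_1\ge\dots\ge u_d>0$. Let $a_i$ be the diagonal entries of $A$ in this basis. Since $0\preceq A\preceq I$ and $A\succeq I-U$,
$$
(1-u_i)_+\le a_i\le1,\qquad \operatorname{tr}(AU^{-1})=\sum_i\frac{a_i}{u_i}. \tag{3}
$$
The hypothesis reads $\sum_ia_i(1/u_i-1)\le0$. If $u_1\le1$, the $i$-th term is at least $(1-u_i)^2/u_i$. Then $U=I$, and the claim holds.

Suppose now that $\beta=\log u_1>0$. Put
$$
\rho=1-\frac1{\tau_d}=\frac{\sqrt d-1}{\sqrt d+1},\qquad\text{so that}\qquad\frac{(1-\rho)^2}{4\rho}=\frac1{d-1}.
$$
Adding the nonpositive quantity $\frac{\rho}{1-e^{-\beta}}\sum_ia_i(1/u_i-1)$ gives
$$
\rho\operatorname{tr}A+\log\det U\ge\sum_{i=1}^d f_i,\qquad f_i=\rho\,a_i\,\frac{1/u_i-e^{-\beta}}{1-e^{-\beta}}+\log u_i .
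$$
The coefficient of every $a_i$ is nonnegative. We have $f_1=\beta$, and $f_i\ge0$ whenever $u_i\ge1$.

If $u_i=e^{-\alpha}$ with $\alpha>0$, then $a_i\ge1-e^{-\alpha}$ by (3). Since $\sinh(x)/x$ is increasing and at least $1$ for $x>0$,
$$
\frac{(1-e^{-\alpha})(e^{\alpha}-e^{-\beta})}{1-e^{-\beta}}
=2\sinh\frac\alpha2\cdot\frac{\sinh\frac{\alpha+\beta}2}{\sinh\frac\beta2}
\ge\frac{\alpha(\alpha+\beta)}{\beta}.
$$
Consequently,
$$
f_i\ge\frac{\rho\alpha^2}{\beta}-(1-\rho)\alpha\ge-\frac{(1-\rho)^2}{4\rho}\beta=-\frac{\beta}{d-1}.
$$
There are at most $d-1$ such indices, so $\sum_if_i\ge0$. ∎

## D Proofs of Lemmas 4 and 5

Both proofs use the following decomposition, whose short proof we include.

**Lemma 6 (Sturm & Zhang, 2003).** *Let $N\succeq0$ and let $R$ be symmetric. There are $\max\{1,\operatorname{rank}N\}$ vectors $v_j$ and probability weights $p_j$ such that*
$$
\sum_jp_jv_jv_j^\top=N,\qquad\|v_j\|^2=\operatorname{tr}N,\qquad v_j^\top Rv_j=\operatorname{tr}(RN)\quad\text{for all }j.
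$$

*Proof.* If $N=0$, take $v_1=0$. Otherwise write $N=LL^\top$ with $L$ of full column rank, and put
$$
X=L^\top\Big(R-\frac{\operatorname{tr}(RN)}{\operatorname{tr}N}I\Big)L .
$$
Since $\operatorname{tr}X=0$, some unit vector $o_1$ has $o_1^\top Xo_1=0$. The compression of $X$ to $o_1^\perp$ is again traceless. By induction, there is an orthonormal basis $(o_j)$ with $o_j^\top Xo_j=0$ for all $j$. Take $p_j=\|Lo_j\|^2/\operatorname{tr}N$ and $v_j=Lo_j/\sqrt{p_j}$. ∎

*Proof of Lemma 4.* Apply Lemma 6 with $R=U^{-1}$, once to $A$ and once to $cB$. Call the resulting weights $\pi$ and $\nu$. Every vector $v$ in either family has $\|v\|^2=\operatorname{tr}A$.

Let the arms be the vectors $Cv/\sqrt{cn}$, where $C=\sqrt\lambda\,(I-A)^{-1/2}$. Since $C(I-A)C=\lambda I$,
$$
H_{cn}(\pi)=C^2,\qquad H_n(\nu)=CUC .
$$
Under $\pi$ at budget $cn$, every arm has variance $\operatorname{tr}A/(cn)$. By Lemma 1(b), $\pi$ is D-optimal and $D(cn)=\operatorname{tr}A/(cn)$.

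Under $\nu$ at budget $n$, the two families have variances $\operatorname{tr}(AU^{-1})/(cn)$ and $\operatorname{tr}(BU^{-1})/n$. The larger of these bounds $G(n)$ from above. Dividing by $D(cn)$ proves the claim. ∎

*Proof of Lemma 5.* Put $C=\sqrt{\lambda/n}\,Q^{-1/2}$. By upper semicontinuity, some $N$ maximizes $\Phi(CNC)$ over the compact set $\{N\succeq0:\operatorname{tr}N\le1\}$.

Given $Z$ and $\nu$, apply Lemma 6 to $N$ with $R=U^{-1}$, obtaining vectors $v_j$ and weights $\pi$. Let the arms be $Cv$ for $v\in\{v_j\}\cup Z$. All these $v$ have norm at most $1$. Every design therefore has moment matrix $CN'C$ with $N'\succeq 0$ and $\operatorname{tr}N'\le1$, so $\pi$ is $\Phi$-optimal.

We have $H_{cn}(\pi)=nC(Q+cN)C$ and $H_n(\nu)=nCUC$. The corresponding variances of the arm $Cv$ are $\|v\|^2_{(Q+cN)^{-1}}/n$ and $\|v\|^2_{U^{-1}}/n$. Both bounds follow, because $\|v_j\|^2_{U^{-1}}=\operatorname{tr}(NU^{-1})$. ∎

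## E Proof of Theorem 1

Use Lemma 1 with a D-optimal reference at budget $cn$ and a G-optimal competitor at budget $n$. Write $a=\operatorname{tr}A=d_{cn}$. Then
$$
cn\,D(cn)=a,\qquad\operatorname{tr}B\le a/c,\qquad cn\,G(n)\ge\operatorname{tr}(AU^{-1}). \tag{4}
$$
By (1), for every $t$,
$$
\operatorname{tr}(AU^{-1})\ge t(d+a)-t^2(d-a+a/c)-\frac{d-a}4 .
$$
Maximizing over $t$ yields
$$
cn\,G(n)\ge\frac{(d+a)^2}{4(d-a+a/c)}-\frac{d-a}4 . \tag{5}
$$

**Part (a).** For $c=1$, the right side of (5) equals $a\big(\frac34+\frac a{4d}\big)$. The bound $G(n)\le D(n)$ holds by definition.

**Part (b).** Let $F(s)$ be the expression minimized in the definition of $\eta_d$. It is continuous on $[1,d)$ and tends to infinity as $s\to d$, so the minimum exists. We have $F(1)=1$, and for $s>1$,
$$
F(s)>\frac1{s^2}+1-\frac1s\ge\max\Big\{\frac34,\frac1s\Big\},\qquad
1-F(s)=\frac{(s-1)(d-s^2)}{s^2(d-s)}. \tag{6}
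$$
Thus $3/4<\eta_d<1$. For $d\ge3$ we also have $F(2)=\frac34+\frac1{2(d-2)}$.

*Lower bound.* Take $c=1$, write $\eta=\eta_d$, and use the notation of (3). By (4), $\sum_iu_i=\operatorname{tr}U\le d$, and it suffices to prove
$$
\sum_ia_i(1/u_i-\eta)\ge0 .
$$
Let $J=\{i:u_i>1/\eta\}$. If $J$ is empty, every term is nonnegative. Otherwise put $k=|J|$ and $\sigma=\sum_{i\in J}u_i$. Since $u_i>1$ on $J$ and $\operatorname{tr}U\le d$, we have $k<d$, and hence $k<\sigma<d$.

For the indices in $J$, the bound $a_i\le1$ and the Cauchy–Schwarz inequality give
$$
\sum_{i\in J}a_i(1/u_i-\eta)\ge\frac{k^2}\sigma-\eta k .
$$

For $i\notin J$, put $r_i=(1-u_i)_+$. By (3), $a_i(1/u_i-\eta)\ge\psi(r_i)$, where $\psi(r)=\frac r{1-r}-\eta r$. This function is convex and increasing on $[0,1)$. Moreover, $\sum_{i\notin J}r_i\ge(d-k)-(d-\sigma)=\sigma-k$. Jensen's inequality gives
$$
\sum_{i\notin J}a_i(1/u_i-\eta)\ge(d-k)\,\psi\Big(\frac{\sigma-k}{d-k}\Big)=\frac{(\sigma-k)(d-k)}{d-\sigma}-\eta(\sigma-k).
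$$

Add the two estimates and set $s=\sigma/k\in(1,d/k)$. The total is at least
$$
\sigma\left(\frac1{s^2}+\frac{s-1}{s}\cdot\frac{d/k-1}{d/k-s}-\eta\right)\ge\sigma\big(F(s)-\eta\big)\ge0 .
$$
The first inequality holds because $(x-1)/(x-s)$ is decreasing for $x>s$.

*Upper bound.* Fix $s\in(1,d)$ and apply Lemma 4 with $c=1$ to
$$
A=\operatorname{diag}\Big(1-\varepsilon,\ \frac{s-1}{d-1},\dots,\frac{s-1}{d-1}\Big),\qquad B=(s-\varepsilon)e_1e_1^\top .
$$
Here $U=\operatorname{diag}\big(s,\frac{d-s}{d-1},\dots,\frac{d-s}{d-1}\big)$. The first ratio in Lemma 4 tends to $F(s)$ as $\varepsilon\downarrow0$. The second equals $1/s$, which is less than $F(s)$ by (6). Choosing the minimizing $s$ shows that $\eta_d$ is approached with $d+1$ arms.

**Part (c).** For $c\ge1/2$, inequalities (2) and (4) give $G(n)\ge\big(1-\frac1{4c}\big)D(cn)$.

For $c<1/2$, the case just proved gives $D(cn)\le2G(2cn)$. Since $H_{2cn}(\pi)\succeq2c\,H_n(\pi)$ for every $\pi$, we have $G(2cn)\le G(n)/(2c)$. Hence $D(cn)\le G(n)/c$.

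Sharpness follows from Theorem 3(a) with $\Phi(M)=\log\det(\lambda I+cnM)$. The proof of that theorem does not use Theorem 1. ∎

## F Proof of Theorem 2

**Sufficiency in (a).** Let $\mathbf 1$ be the all-ones vector. The largest eigenvalue of $(e_1\mathbf 1^\top+\mathbf 1e_1^\top)/2$ is $\tau_d$. Evaluating this quadratic form at the decreasingly ordered eigenvalues of $A\succeq0$ gives
$$
\|A\|\operatorname{tr}A\le\tau_d\operatorname{tr}A^2 . \tag{7}
$$
In the setting of (4), we have $U^{-1}\succeq2I-U=I+A-B$. For $c\ge\tau_d$, it follows that
$$
\operatorname{tr}(AU^{-1})\ge a+\operatorname{tr}A^2-\operatorname{tr}(AB)\ge a+\operatorname{tr}A^2-\|A\|\,\frac ac\ge a .
$$
Hence $G(n)\ge D(cn)$.

For the last assertion of the theorem, the right side of (5) is at least $a$ exactly when $(d+a)^2\ge(d+3a)(d-a+a/c)$. This simplifies to $c\ge\frac34+\frac d{4a}$.

**Sufficiency in (b).** Let $c\ge\tau_d$. Use a D-optimal reference at budget $cn$, with $a=\operatorname{tr}A$.

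First take as competitor a G-optimal design $\pi$ at the same budget. Lemma 1 gives $\operatorname{tr}(AU^{-1})\le cn\,G(cn)\le a$. By Lemma 3,
$$
\gamma_{cn}(\pi)-\Gamma(cn)\ge-(1-1/\tau_d)\,a .
$$
Next take as competitor a D-optimal design at budget $n$, with matrices $B'$ and $U'$. Then
$$
\Gamma(n)-\Gamma(cn)=\log\det U'\le\operatorname{tr}(U'-I)=\operatorname{tr}B'-a\le-(1-1/c)\,a .
$$
Comparing the two displays gives $\gamma_{cn}(\pi)\ge\Gamma(n)$.

**Sufficiency in (c).** By (b), $\gamma_n(\pi)\ge\Gamma(n/c)$. Applying $\log(1+x/c)\ge\log(1+x)/c$ to each eigenvalue gives $\Gamma(n/c)\ge\Gamma(n)/c$.

For the converses, fix $c<\tau_d$ and put
$$
S=\operatorname{diag}(1+\sqrt d,1,\dots,1),\qquad q=\operatorname{tr}S=\sqrt d\,(1+\sqrt d).
$$
Note that $\operatorname{tr}S^2=2q$.

**Necessity in (a).** Apply Lemma 4 to $A=\varepsilon S$ and $B=(\varepsilon q/c)e_1e_1^\top$. As $\varepsilon\downarrow0$, we have $U^{-1}=I+A-B+O(\varepsilon^2)$. The two ratios are
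$$
1+\varepsilon\Big(2-\frac{1+\sqrt d}c\Big)+O(\varepsilon^2)
\qquad\text{and}\qquad
\frac1{1+\varepsilon(1+\sqrt d)(\sqrt d/c-1)} .
$$
Since $c<\tau_d<\sqrt d$, both are below $1$ for small $\varepsilon$. Thus $G(n)<D(cn)$.

**Necessity in (b) and (c).** Rescaling the arms by $\sqrt{\lambda/n}$ reduces the problem to $\lambda=n=1$. Since $q/\tau_d=2\sqrt d$ and $\tau_d>1$, we can choose $b$ with
$$
2\sqrt d<b<\frac{q}{\max\{c,1\}} .
$$
Take the arms $y=\sqrt{\varepsilon b}\,e_1$ and $x_\omega=\sqrt\varepsilon\,S^{1/2}\omega$ for $\omega\in\{\pm1\}^d$. The uniform design on the $x_\omega$ has moment matrix $\varepsilon S$, so
$$
\Gamma(1)\ge\varepsilon q-O(\varepsilon^2). \tag{8}
$$

Fix a budget $m>0$, and let $\pi$ put total mass $p$ on the arms $x_\omega$. Then
$$
\operatorname{tr}\big(SM(\pi)\big)=\varepsilon(1+\sqrt d)\big(b-p(b-2\sqrt d)\big).
$$
Average the variances uniformly over $\omega$ and use $H_m(\pi)^{-1}\succeq I-mM(\pi)$. This gives
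$$
g_m(\pi)\ge\varepsilon q-m\varepsilon^2(1+\sqrt d)\big(b-p(b-2\sqrt d)\big).
$$

Under the point mass at $y$, each $x_\omega$ has variance $\varepsilon q-m\varepsilon^2(1+\sqrt d)b+O(\varepsilon^3)$. The variance of $y$ is at most $\varepsilon b$, which is smaller for small $\varepsilon$ because $b<q$. Since $b>2\sqrt d$, comparison with this design forces $p=O(\varepsilon)$ for every G-optimal $\pi$. Therefore
$$
\gamma_m(\pi)\le m\operatorname{tr}M(\pi)\le m\varepsilon b+O(\varepsilon^2).
$$
Now use (8) and $cb<q$. For small $\varepsilon$, the choice $m=c$ contradicts (b), and the choice $m=1$ contradicts (c). ∎

## G Proof of Corollary 1

(a) Apply Lemma 1(a) with reference $\pi$ and a G-optimal competitor, both at budget $n$, and then apply (2). The second claim follows from $1/(1+\varepsilon)\ge1-\varepsilon$.

(b) The triangle inequality gives $w_n(\pi)\le4g_n(\pi)\le4d_n/n$.

For the lower bound, take a D-optimal reference and any competitor $\nu$, both at budget $n$. Let $\mu$ be the mean of $\tilde x$ under the reference. Then $\mu\mu^\top\preceq A\preceq I$, so $\|\mu\|\le1$. Put $A'=A-\mu\mu^\top$ and $P'=P+\mu\mu^\top$. Average over two independent arms drawn from the reference, and apply (2) to $(P',A',B)$:
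$$
n\,w_n(\nu)\ge2\operatorname{tr}(A'U^{-1})\ge2\operatorname{tr}\big(A'(P'+B)^{-1}\big)\ge2\Big(d_n-1-\frac{d_n}4\Big).
$$
Rearranging gives $4d_n/n\le\frac83w_n(\nu)+\frac{16}{3n}$. ∎

## H Proof of Theorem 3

**Part (a).** Put $h=d-k$ and
$$
Q=\operatorname{diag}\Big(\frac chI_k,\ \frac1{2k}I_h\Big).
$$
Let $N$ be given by Lemma 5, and put $p=\sum_{i\le k}N_{ii}\in[0,1]$. Choose $i\le k$ with $N_{ii}\le p/k$ and $j>k$ with $N_{jj}\le1/h$. Let $\nu$ be uniform on $Z=\{e_1,\dots,e_k,e_j\}$.

For $X\succ0$, we have $(X^{-1})_{ll}\ge1/X_{ll}$. Applying this to $X=Q+cN$ at $l=i$ and $l=j$ gives
$$
n\,g_{cn}(\pi)\ge\frac{k}{\min\{cp,1/2\}+ck/h}.
$$

The matrix $U$ is diagonal. It has $U_{ll}\ge1/(k+1)$ whenever $e_l\in Z$, and $U_{ll}\ge1/(2k)$ whenever $l>k$. Hence
$$
n\,G(n)\le\max\{(k+1)p+2k(1-p),\ k+1\}\le(k+1)(2-p).
$$
Dividing the two bounds, we obtain
$$
\frac{g_{cn}(\pi)}{G(n)}\ge\frac k{k+1}\Big((2-p)\min\{cp,1/2\}+\frac{2ck}h\Big)^{-1}.
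$$
On $[0,1]$, the function $(2-p)\min\{cp,1/2\}$ is largest at $p=\min\{1,1/(2c)\}$, where it equals $1/\kappa(c)$. This proves (a).

**Part (b).** Put $\sigma=(c-\frac12)/(d-1)$. The condition on $c$ says that $0\le\sigma<1/(4c)$. Define
$$
\delta=\frac12\Big(\frac1{4c}-\sigma\Big)\in\Big(0,\frac14\Big],\qquad\beta=\sigma+\delta=\frac1{4c}-\delta,\qquad\Lambda=1+\frac2\delta .
$$
Let $S=\operatorname{diag}(\frac12,\sigma,\dots,\sigma)$, so that $\operatorname{tr}S=c$. Let $N$ be given by Lemma 5 for $Q=\Lambda I-S\succ0$.

Let $L$ be the largest eigenvalue of $S-cN$, with unit eigenvector $z$. This matrix has nonnegative trace and is dominated by $S$, so $0\le L\le1/2$. Let $\nu$ put mass $1-\beta$ on $e_1$ and mass $\beta$ on $z$. Lemma 5 gives
$$
n\,g_{cn}(\pi)\ge\frac1{\Lambda-L}\ge\frac1\Lambda+\frac L{\Lambda^2}. \tag{9}
$$

For the competitor, $U=\Lambda I-X$, where
$$
X=S-(1-\beta)e_1e_1^\top-\beta zz^\top=\sigma I-(\tfrac12-\delta)e_1e_1^\top-\beta zz^\top .
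$$
The first expression shows that $\|X\|\le1$. From the identity $\frac1{\Lambda-x}=\frac1\Lambda+\frac x{\Lambda^2}+\frac{x^2}{\Lambda^2(\Lambda-x)}$, we obtain
$$
U^{-1}\preceq\frac1\Lambda I+\frac1{\Lambda^2}\Big(X+\frac\delta2I\Big). \tag{10}
$$

It remains to bound $X$ on $z$, $e_1$ and $N$. For the two vectors,
$$
z^\top Xz\le\sigma-\beta=-\delta,\qquad e_1^\top Xe_1\le\beta-\tfrac12\le-\delta .
$$
Next put $N'=N+(1-\operatorname{tr}N)e_1e_1^\top\succeq N$, which has trace $1$. Since $L\ge\frac12-cN_{11}$, we have $N'_{11}\ge(\frac12-L)/c$. Using $c\ge1/2$,
$$
\operatorname{tr}(N'X)\le\sigma+\delta-\frac{N'_{11}}2\le\beta-\frac1{4c}+\frac L{2c}\le L-\delta .
$$

Combining these three bounds with (10), $L\ge0$ and Lemma 5 yields
$$
n\,G(n)\le\frac1\Lambda+\frac{L-\delta/2}{\Lambda^2}.
$$
By (9), this is strictly less than $n\,g_{cn}(\pi)$. ∎
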